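# The Exchange Rate between Choices and Pair Comparisons in Thurstone Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent pair comparisons it takes to replace one choice from $k$ items in a Thurstone choice model, when the pairs are selected optimally and no Fisher information may be lost in any direction. We call the worst case of this number over the item strengths the *exchange rate*. For equal strengths, the number follows from work of Vojnović and Yun: it is below $2$ for the Luce model and of order $k^2$ for uniform noise.

We determine the exchange rate up to universal constants for every log-concave noise density and every $k$. To the same accuracy, the worst case involves only two distinct strengths. The rate is exactly $k-1$ for the Luce model and $(1+o(1))k$ for Gaussian noise.

We also find its range. For every bounded noise density, log-concave or not, the rate is at least a universal constant times $\log^2k$, and the mirror image of the Luce model attains this order. The largest rate under log-concave noise is exactly $k(k-1)/2$.

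## 1. Introduction

We consider inference about the strengths of items from contests in which only the winner is recorded. In a Thurstone choice model, each item performs at its strength plus independent noise with a known distribution function $F$, and the best performer is chosen. The designer of a survey or competition can often collect either choices from large sets or comparisons of pairs, and would like to know at what rate one can be traded for the other.

Vojnović and Yun (2017) identified a parameter $\gamma_{F,k}$ that governs the estimation error for comparison sets of size $k$. Their results suggest that a choice is worth a bounded number of pair comparisons in the Luce model, and of order $k^2$ under uniform noise. This parameter is evaluated at equal strengths. Unequal strengths enter their bounds through constants that may depend on $k$.

We study the trade at arbitrary strengths. The *value* of a choice is the size of the smallest design of pair comparisons whose Fisher information matrix dominates that of the choice. The *exchange rate* $R_{F,k}$ is the largest value of a choice from at most $k$ items. At equal strengths the value is $\gamma_{F,2}/\gamma_{F,k}$. Our contributions are the following.

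We give an explicit expression for $R_{F,k}$, correct up to universal constants, for every log-concave noise density (Theorem 7). The definition of $R_{F,k}$ involves a semidefinite program for each strength vector. The theorem shows that it is enough to consider one scalar problem: estimating the gap between two classes of equally strong items.

We deduce that $R_{F,k}$ has order $k+\gamma_{F,2}/\gamma_{F,k}$ for all symmetric log-concave noise (Corollary 15). For the two classical models we obtain the leading constant: $R_{F,k}=k-1$ for the Luce model and $R_{F,k}\sim k$ for Gaussian noise (Theorem 16). The values at equal strengths are about $2$ and $\pi\log k$.

We show that no model has a bounded exchange rate. For every bounded density there are strengths at which one choice is worth $\Omega(\log^2k)$ pair comparisons, and this order cannot be improved (Theorem 13). At the other end, the maximum over log-concave noise is $\binom k2$ (Theorem 14).

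### 1.1 Related Work

The models go back to Thurstone (1927) and Luce (1959). Yellott (1977) showed that different noise distributions can agree on pairs and differ on larger sets. Our two extremal models are known in the choice literature as the reverse logit model (Anderson and de Palma, 1999) and the exponomial model (Daganzo, 1979; Alptekinoğlu and Semple, 2016).

The closest work is Vojnović and Yun (2017), from which we take $\gamma_{F,k}$ and the idea of measuring a choice in pair comparisons. Hajek et al. (2014) gave error bounds for Plackett–Luce rankings. Shah et al. (2016) gave minimax bounds for pairs and larger sets, assuming bounded strengths and strong log-concavity. Fan et al. (2022) and Han and Xu (2023) developed inference from top choices in the Luce model.

For active learning in the Luce model, Chen et al. (2018) showed that large sets help to find the top items only on easy instances. Saha and Gopalan (2019) showed that winner feedback from large sets does not reduce the worst-case cost of finding a near-best item. Saha and Gopalan (2020) studied best-item learning for other noise distributions. Alovisetti et al. (2026) compared winner and full-ranking feedback under log-concave noise. These works concern particular tasks or parameter ranges. To our knowledge, the cost of replacing a choice by pairs at arbitrary strengths has not been determined before.

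Our formulation is one of locally optimal design in the sense of Chernoff (1953), and Lemma 3 adapts the allocation idea of Elfving (1952). The connection between $\int f^2F^{k-2}$ and the hazard rate at the $(1-1/k)$-quantile appears in Gabaix et al. (2016).

### 1.2 Organization of the Paper

Section 2 contains the definitions and two key lemmas. Section 3 proves the characterization for log-concave noise. Section 4 finds the smallest and largest exchange rates, and Section 5 treats the classical models. Sections 6 and 7 discuss the results and conclude. Background facts and the remaining proofs are in the appendix.

## 2. Problem Formulation and Notation

Let $\varepsilon,\varepsilon_1,\varepsilon_2,\ldots$ be independent with distribution function $F$ and bounded density $f$, and let $\bar F=1-F$. Let $M_l=\max(\varepsilon_1,\ldots,\varepsilon_l)$, and let $M'_l$ be the same maximum for an independent sequence.

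Item $i\in\{1,\ldots,k\}$ has strength $\theta_i$ and performance $X_i=\theta_i+\varepsilon_i$. A subscript $i$ on a function of the noise denotes translation by $\theta_i$; for example, $F_i(z)=F(z-\theta_i)$. Put
$$
p_i=\int f_i\prod_{l\ne i}F_l,\qquad W_{ij}=\prod_{l\ne i,j}F_l,\qquad c_{ij}=\int f_if_jW_{ij}\quad(i\neq j).
$$
Here $p_i$ is the probability that $i$ is chosen. Conditioning on the best rival of $i$ gives
$$
p_i=\sum_{j\ne i}\int\bar F_if_jW_{ij}.\tag{1}
$$
The function $p_i$ is continuously differentiable in $\theta$, with $\partial p_i/\partial\theta_j=-c_{ij}$ and $\partial p_i/\partial\theta_i=\sum_{j\ne i}c_{ij}$. The Fisher information matrix of the choice is therefore given by
$$
v^\top I(\theta)v=\sum_{i:\,p_i>0}\frac1{p_i}\Big(\sum_{j\ne i}c_{ij}(v_i-v_j)\Big)^2.\tag{2}
$$

Let $q$ and $g$ be the distribution function and density of $\varepsilon_1-\varepsilon_2$. A comparison of two items with strength gap $d$ carries information
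$$
J(d)=\frac{g(d)^2}{q(d)q(-d)}
$$
about $d$, where $J(d)=0$ if $g(d)=0$. We write $q_{ij},g_{ij},J_{ij}$ for the values at $d=\theta_i-\theta_j$.

Note that $c_{ij}\le g_{ij}$, and that a probability has zero gradient wherever it vanishes. Hence $c_{ij}>0$ implies that $p_i,p_j,q_{ij},q_{ji},g_{ij},J_{ij}$ are all positive. Whenever we divide by these quantities, pairs with $c_{ij}=0$ and items with $p_i=0$ are omitted.

**Definition 1 (value and exchange rate).** The value $V(\theta)$ is the infimum of $\sum_{i<j}n_{ij}$ over real $n_{ij}\ge0$ such that
$$
\sum_{i<j}n_{ij}J_{ij}(v_i-v_j)^2\ \ge\ v^\top I(\theta)v\quad\text{for all }v.\tag{3}
$$
The exchange rate $R_{F,k}$ is the supremum of $V(\theta)$ over all strength vectors with between $2$ and $k$ coordinates.

The number $n_{ij}$ is the expected number of comparisons of $\{i,j\}$. Information is additive, so at given strengths any $m$ choices from sets of size at most $k$ can be replaced by at most $mR_{F,k}$ pair comparisons in expectation. The replacement does not increase the Cramér–Rao bound for any contrast, or for the mean squared error.

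**Equal strengths.** Vojnović and Yun define $\gamma_{F,k}$ by
$$
1/\gamma_{F,k}=k^3(k-1)\Big(\int f^2F^{k-2}\Big)^2.
$$
By (2), this is the trace of $I(\mathbf 0)$, and $v^\top I(\mathbf 0)v$ is a multiple of $\sum_{i<j}(v_i-v_j)^2$. Taking traces in (3) shows that equal weights are optimal, and
$$
V(\mathbf 0)=\gamma_{F,2}/\gamma_{F,k}.\tag{4}
$$

**Two classes.** Suppose that $k_1$ items have strength $d$ and $k_2$ items have strength $0$. Define
$$
T_{k_1,k_2}(d)=\mathbf P[M'_{k_2}>M_{k_1}+d],\qquad J_{k_1,k_2}=\frac{(T'_{k_1,k_2})^2}{T_{k_1,k_2}(1-T_{k_1,k_2})},
$$
with $J_{k_1,k_2}=0$ where the numerator vanishes. This is the information about $d$ in one choice. It equals (2) when $v$ is the indicator of the first class. Let
$$
R^{(2)}_{F,k}=\sup\Big\{\frac{J_{k_1,k_2}(d)}{J(d)}:\ k_1+k_2\le k,\ J(d)>0\Big\}.
$$
Using the same $v$ in (3) gives $R^{(2)}_{F,k}\le R_{F,k}$. Since $c_{ij}\le g_{ij}$, we also have
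$$
J_{k_1,k_2}(d)\le R^{(2)}_{F,k}\,J(d)\quad\text{for all }d\in\mathbf R\text{ and }k_1+k_2\le k.\tag{5}
$$

### 2.1 Log-Concave Noise

When $f$ is log-concave, we take it to vanish at the endpoints of its support. The hazard rate $h=f/\bar F$ is then nondecreasing, and the reversed hazard rate $r=f/F$ is nonincreasing (Appendix A). Let
$$
a_k=F^{-1}(1-1/k),\qquad \rho=\sup_x r(x)\in(0,\infty].
$$
Our results are unaffected by a change of location and scale. We call $F$ *normalized* if $a_2=0$ and $f(0)=1/2$, so that $h(0)=r(0)=1$. The following bounds are proved in Appendix B.

**Lemma 2.** *If $f$ is log-concave and $F$ is normalized, then:*

1. *$f\le1$ and $1/4\le g(0)\le1$;*
2. *$J(d)\ge g(d)/2\ge\max\{\bar F(d)/8,\ f(d)/16\}$ for $d\ge0$;*
3. *$1\le h(a_k)^2\le256\,\gamma_{F,2}/\gamma_{F,k}$.*

### 2.2 Two Key Lemmas

For an array $B=(B_{ij})_{i\ne j}$, not necessarily symmetric, define the seminorm
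$$
\|B\|^2=\sum_i\frac1{p_i}\Big(\sum_{j\ne i}\frac{B_{ij}}{\sqrt{J_{ij}}}\Big)^2.
$$
The *upper part* of an array keeps the entries whose row index is less than the column index. The *lower part* keeps the others.

**Lemma 3.** *For $c=(c_{ij})$, we have $V(\theta)\le\|c\|^2$.*

*Proof.* Let $b_i=\sum_jc_{ij}/\sqrt{J_{ij}}$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_jc_{ij}(v_i-v_j)\Big)^2\le b_i\sum_jc_{ij}\sqrt{J_{ij}}\,(v_i-v_j)^2.
$$
Hence $n_{ij}=(b_i/p_i+b_j/p_j)\,c_{ij}/\sqrt{J_{ij}}$ satisfies (3). These weights sum to $\sum_ib_i^2/p_i=\|c\|^2$. ∎

**Lemma 4.** *If $f$ is log-concave, then $c_{ij}/p_i\le g_{ij}/q_{ij}$ for $i\ne j$.*

*Proof.* Take expectations under the density $f_iF_j/q_{ij}$. The function $r_j$ is nonincreasing and $W_{ij}$ is nondecreasing. Chebyshev's association inequality gives
$$
\frac{c_{ij}}{q_{ij}}=\mathbf E[r_jW_{ij}]\le\mathbf E[r_j]\,\mathbf E[W_{ij}]=\frac{g_{ij}}{q_{ij}}\cdot\frac{p_i}{q_{ij}}.\qquad∎
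$$

## 3. Exchange Rate for Log-Concave Noise

In this section $f$ is log-concave. The answer involves two parameters. The first depends on whether the lower tail of the noise is heavier than the upper tail, in the following sense.

**H** $\quad\rho<\infty$ and $\mathbf E[e^{\rho\varepsilon}]<\infty$.

**Definition 5 ($U_{F,k}$ parameter).** If **H** holds, let $U_{F,k}=\mathbf E[e^{\rho M_{k-1}}]/\mathbf E[e^{\rho\varepsilon}]$. Otherwise, let $U_{F,k}=k-1$. In both cases $U_{F,k}\le k-1$.

**Definition 6 ($\Gamma_{F,k}$ parameter).** Let
$$
\Gamma_{F,k}=\sup\frac{h(x)^2\min\{1,\ k\bar F(x+d)\}}{J(d)},\tag{6}
$$
where the supremum is over $a_2\le x\le a_k$ and $d\ge0$ with $\bar F(x+d)>0$.

**Theorem 7.** *For every log-concave density $f$ and every $k\ge2$,*
$$
\max\Big\{U_{F,k},\ \frac{\Gamma_{F,k}}{10240}\Big\}\ \le\ R^{(2)}_{F,k}\ \le\ R_{F,k}\ \le\ \Big(6\sqrt{U_{F,k}}+63\sqrt{\Gamma_{F,k}}\Big)^2.
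$$
*Thus $R_{F,k}$, $R^{(2)}_{F,k}$ and $U_{F,k}+\Gamma_{F,k}$ agree up to universal constants.*

We make two remarks before the proof.

First, the parameters describe two kinds of contest. The term $U_{F,k}$ comes from one clear favourite facing $k-1$ challengers, each of whom offers a chance to observe an upset. The term $\Gamma_{F,k}$ comes from about $1/\bar F(x)$ strong items facing a larger group that is weaker by $d$.

Second, in the two-class problem every pair comparison carries information $0$ or $J(d)$ about the gap. The lower bound therefore also applies to pairs selected adaptively.

### 3.1 Upper Bound

Let $F$ be normalized, and write $U=U_{F,k}$ and $\Gamma=\Gamma_{F,k}$. Consider at most $k$ items, ordered so that $\theta_1\ge\theta_2\ge\cdots$.

For $i<j$, split the integral defining $c_{ij}=c_{ji}$ into the ranges
$$
z<\theta_i,\qquad z\in D_i:=[\theta_i,\theta_i+a_k],\qquad z>\theta_i+a_k.
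$$
This writes $c=c^{\rm lo}+c^{\rm mid}+c^{\rm hi}$ as a sum of symmetric arrays. The upper bound follows from Lemma 3, the triangle inequality and the next three lemmas.

**Lemma 8.** *Let $s_i=\sum_{j>i}c^{\rm lo}_{ij}/g_{ij}$. Then*
$$
s_i\le2^{1-i}U,\qquad\sum_{j>i}c^{\rm lo}_{ij}\le2^{1-i},\tag{7}
$$
*and*
$$
\|c^{\rm lo}\|\le\sum_i\sqrt{s_i}+\Big(\sum_{i<j}\frac{c^{\rm lo}_{ij}}{J_{ij}}\Big)^{1/2}\le6\sqrt U.\tag{8}
$$

*Proof.* For $z<\theta_i$ and $l<i$, we have $F_l(z)\le1/2$. Hence, for $j>i$,
$$
c^{\rm lo}_{ij}\le2^{1-i}g_{ij}\tau_{ij},\qquad\text{where }\ \tau_{ij}=\int\frac{f_if_j}{g_{ij}}\prod_{l>i,\,l\ne j}F_l.
$$
Since $f_i\le1$, the quantity $g_{ij}\tau_{ij}$ is at most the probability that $j$ is best among the items after $i$. This gives the second bound in (7).

If **H** fails, the first bound follows from $\tau_{ij}\le1$. Suppose that **H** holds. Then $f(x)e^{-\rho x}=r(x)\cdot F(x)e^{-\rho x}$ is nonincreasing. So the density $f_if_j/g_{ij}$ has a nonincreasing ratio to the density $f_j(z)e^{\rho(z-\theta_j)}/\mathbf E[e^{\rho\varepsilon}]$, and is stochastically smaller than it. Therefore
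$$
\tau_{ij}\le\frac{\mathbf E\big[e^{\rho\varepsilon_j};\ X_j=\max_{l>i}X_l\big]}{\mathbf E[e^{\rho\varepsilon}]}.
$$
Bounding $\varepsilon_j$ by $\max_{l>i}\varepsilon_l$ and summing over $j>i$ gives $\sum_j\tau_{ij}\le U$. This proves (7).

Now consider the array consisting only of column $i$ of the lower part of $c^{\rm lo}$. By Lemma 4, its squared seminorm is
$$
\sum_{j>i}\frac{(c^{\rm lo}_{ij})^2}{p_jJ_{ij}}\le\sum_{j>i}\frac{c^{\rm lo}_{ij}\,g_{ij}}{q_{ji}J_{ij}}=\sum_{j>i}\frac{c^{\rm lo}_{ij}\,q_{ij}}{g_{ij}}\le s_i.
$$
For the upper part, note that $f_i\le\bar F_i$ on $z<\theta_i$, because $h(0)=1$. By (1), $\sum_{j>i}c^{\rm lo}_{ij}\le p_i$. By Cauchy–Schwarz, the squared seminorm of the upper part is then at most $\sum_{i<j}c^{\rm lo}_{ij}/J_{ij}$. This proves the first inequality in (8).

By Lemma 2 and (7), the last sum is at most $2\sum_is_i\le4U$. Also $\sum_i\sqrt{s_i}\le4\sqrt U$. ∎

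**Lemma 9.** $\|c^{\rm mid}\|\le31\sqrt\Gamma$.

*Proof.* Let $G=\prod_lF_l$ and $\Lambda=-\log G$, so that $\sum_l\bar F_l\le\Lambda$. For $i<j$, define
$$
\phi_{ij}=\mathbf 1_{D_i}\frac{h_if_if_j}{J_{ij}},\qquad\Phi=\sum_{i<j}\phi_{ij}.
$$
On $D_i$, we have $F_i\ge1/2$ and $F_j\ge1/2$ for all $j>i$.

*Step 1: reduction to one integral.* For row $i$ of the upper part, apply Cauchy–Schwarz with respect to the measure $\bar F_if_jW_{ij}\,dz$ on pairs $(j,z)$. Its mass is at most $p_i$ by (1). Since $W_{ij}\le4G$ on $D_i$,
$$
\frac1{p_i}\Big(\sum_{j>i}\int_{D_i}\frac{h_i}{\sqrt{J_{ij}}}\,\bar F_if_jW_{ij}\Big)^2\le4\sum_{j>i}\int\phi_{ij}G.
$$
For row $j$ of the lower part, use the measure $r_jG\,dz$, which has mass $p_j$:
$$
\frac1{p_j}\Big(\sum_{i<j}\frac{c^{\rm mid}_{ij}}{\sqrt{J_{ij}}}\Big)^2\le\int\Big(\sum_{i<j}\frac{\mathbf 1_{D_i}r_i}{\sqrt{J_{ij}}}\Big)^2r_jG\le8\sum_{i<j}\int\phi_{ij}\Lambda G.
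$$
The last step uses $r_j\le2f_j$ and $r_i\le2h_i\bar F_i$ on $D_i$, followed by Cauchy–Schwarz with weights $\bar F_i$.

Both $G$ and $\Lambda G$ are at most $\sqrt G$. Summing over rows and adding the two parts gives
$$
\|c^{\rm mid}\|\le(2+\sqrt8)\Big(\int\Phi\sqrt G\Big)^{1/2}.\tag{9}
$$

*Step 2: a tail bound for each pair.* We claim that for all $t$,
$$
\int_t^\infty\phi_{ij}\le4\Gamma\,\bar F_i(t)\Big(\bar F_j(t)+\frac1k\Big).\tag{10}
$$
The right side is nonincreasing in $t$, and $\phi_{ij}$ vanishes outside $D_i$. So we may assume that $t\in D_i$ and $u:=\bar F_j(t)>0$.

Put $\psi(s)=\sqrt{1+1/(ks)}$. By (6), for $z\in D_i$ with $\bar F_j(z)>0$,
$$
h_i(z)\le\sqrt{\Gamma J_{ij}}\ \psi(\bar F_j(z)).
$$
For $z\ge t$, monotonicity of $r$ therefore gives
$$
f_i(z)\le r_i(t)\le2\bar F_i(t)h_i(t)\le2\bar F_i(t)\sqrt{\Gamma J_{ij}}\ \psi(u).
$$
Also $\psi(s)\le\psi(u)\sqrt{u/s}$ for $s\le u$, so
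$$
\int_t^\infty\mathbf 1_{D_i}h_if_j\le\sqrt{\Gamma J_{ij}}\int_0^u\psi(s)\,ds\le2u\,\psi(u)\sqrt{\Gamma J_{ij}}.
$$
Multiplying the last two bounds and using $u\psi(u)^2=u+1/k$ proves (10).

*Step 3: summation.* By (10), $\int_t^\infty\Phi\le4\Gamma\Lambda(t)(\Lambda(t)+1)$. Now $\sqrt G$ is a continuous distribution function, and under it $\Lambda$ is exponential with mean $2$. By Fubini's theorem,
$$
\int\Phi\sqrt G=\int\Big(\int_t^\infty\Phi\Big)\,d\sqrt G(t)\le4\Gamma(8+2)=40\,\Gamma.
$$
Together with (9), this proves the lemma. ∎

**Lemma 10.** $\|c^{\rm hi}\|\le16\,h(a_k)\le32\sqrt\Gamma$.

*Proof.* Write $H=h(a_k)=kf(a_k)$. Let $i<j$ and $d=\theta_i-\theta_j$. Monotonicity of $r$ gives
$$
c^{\rm hi}_{ij}\le p_i\,r(a_k+d),\qquad c^{\rm hi}_{ij}\le p_j\,r(a_k).
$$
Since $r(a_k)\le2H/k$, each row satisfies $\sum_{j\ne i}c^{\rm hi}_{ij}\le2Hp_i$.

Log-concavity gives $f(a_k+d)f(0)\le f(a_k)f(d)$. With Lemma 2, this yields
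$$
r(a_k+d)\le2f(a_k+d)\le4f(a_k)f(d)\le\frac{64H}{k}\,J(d).
$$
By Cauchy–Schwarz in each row,
$$
\|c^{\rm hi}\|^2\le4H\sum_{i<j}\frac{c^{\rm hi}_{ij}}{J_{ij}}\le4H\sum_{i<j}\frac{64H}{k}\,p_i\le256H^2.
$$
Finally, taking $x=a_k$ and $d=0$ in (6) gives $\Gamma\ge H^2/(4g(0)^2)\ge H^2/4$. ∎

### 3.2 Lower Bound

The next two lemmas complete the proof of Theorem 7.

**Lemma 11.** $R^{(2)}_{F,k}\ge U_{F,k}$.

*Proof.* We use one strong item, for which $T_{1,l}(d)=\mathbf E[F(M_l-d)]$ and $-T'_{1,l}(d)=\mathbf E[f(M_l-d)]$.

Suppose first that **H** holds. Then $F>0$ everywhere, and $r(x)\to\rho$ as $x\to-\infty$. As $d\to\infty$, the ratio $F(x-d)/F(-d)$ tends to $e^{\rho x}$ and is bounded by $1+e^{\rho x}$. Since $f=rF$ and $r\le\rho$, dominated convergence gives
$$
\frac{J_{1,l}(d)}{F(-d)}\to\rho^2\,\mathbf E[e^{\rho M_l}].
$$
Dividing the case $l=k-1$ by the case $l=1$ proves the claim.

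Now suppose that **H** fails. Let $(x_-,x_+)$ be the interior of the support. For $0<d<x_+-x_-$, let $\xi$ have density $f(x)f(x-d)/g(d)$. With $T=T_{1,k-1}(d)$,
$$
-T'=(k-1)g(d)\,\mathbf E[F(\xi)^{k-2}],\qquad T\le(k-1)q(-d),\qquad1-T\le q(d).
$$
Hence
$$
\frac{J_{1,k-1}(d)}{J(d)}\ge(k-1)\big(\mathbf E[F(\xi)^{k-2}]\big)^2.
$$
It remains to show that $\xi\to x_+$ in probability as $d\uparrow x_+-x_-$. If $x_-$ is finite, this follows from $\xi\ge x_-+d$.

Let $x_-=-\infty$, and fix $0<t<\rho$. The log-concave function $f(x)e^{-tx}$ is nondecreasing on some left half-line. Otherwise it would be nonincreasing everywhere, which would give $F\ge f/t$ and so $\rho\le t$.

Fix $y<y'<x_+$. For large $d$, the function $f(x-d)e^{-tx}$ is nondecreasing on $x\le y'$, and so
$$
\mathbf P[\xi\le y]\le\mathbf P[\xi\le y\mid\xi\le y']\le\frac{\int_{-\infty}^yf(x)e^{tx}dx}{\int_{-\infty}^{y'}f(x)e^{tx}dx}.
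$$
If $\rho=\infty$, the right side tends to $0$ as $t\to\infty$. If $\rho<\infty$, then $\mathbf E[e^{\rho\varepsilon}]=\infty$, and it tends to $0$ as $t\uparrow\rho$ and then $y'\uparrow x_+$. ∎

**Lemma 12.** $R^{(2)}_{F,k}\ge\Gamma_{F,k}/10240$.

*Proof.* Fix $x$ and $d$ as in (6), and choose
$$
k_1=\Big\lfloor\frac1{2\bar F(x)}\Big\rfloor,\qquad k_2=\Big\lfloor\frac12\min\Big\{k,\frac1{\bar F(x+d)}\Big\}\Big\rfloor.
$$
Both lie in $[1,k/2]$. With $\beta=k_2\bar F(x+d)$, we have
$$
\tfrac14\le k_1\bar F(x)\le\tfrac12,\qquad\tfrac14\min\{1,k\bar F(x+d)\}\le\beta\le\tfrac12.\tag{11}
$$
Let $Z=M'_{k_2}-d$, and define the measure $\mu(E)=\mathbf E[F(Z)^{k_1};Z\in E]$. For $T=T_{k_1,k_2}(d)$,
$$
T=\mu(\mathbf R),\qquad-T'=k_1\int r\,d\mu.
$$

Let $x'>x$ satisfy $\bar F(x')=\bar F(x)/2$. Since $h$ is nondecreasing, $\bar F(x'+d)\le\bar F(x+d)/2$. It follows that $\mu((x',\infty))\le\beta/2$. By (11) and Bernoulli's inequality, it also follows that
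$$
\mu([x,x'])\ge F(x)^{k_1}\,k_2F(x+d)^{k_2-1}\,\frac{\bar F(x+d)}2\ge\frac\beta8.
$$
Thus $\mu_0=\mu((-\infty,x'])$ satisfies $\mu_0\ge\beta/8$ and $T\le5\mu_0$.

On $(-\infty,x']$, we have
$$
k_1r\ge k_1f(x')\ge k_1h(x)\bar F(x)/2\ge h(x)/8.
$$
Therefore
$$
J_{k_1,k_2}(d)\ge\frac{(T')^2}{T}\ge\frac{h(x)^2\mu_0}{320}\ge\frac{h(x)^2\min\{1,k\bar F(x+d)\}}{10240}.\qquad∎
$$

## 4. The Smallest and the Largest Exchange Rate

At equal strengths, the value of a choice stays bounded in $k$ for many models. No noise distribution has this property at all strengths.

**Theorem 13.** *For every bounded density $f$ and every $k\ge2$,*
$$
R_{F,k}\ge R^{(2)}_{F,k}\ge\Big(\frac{\lfloor\log_2k\rfloor}{16\pi}\Big)^2.
$$
*For the reflected double-exponential distribution, $\bar F(x)=\exp(-e^x)$, we have $R_{F,k}=O(\log^2k)$.*

The proof rests on the fact that $\sqrt J$ has the same integral in every model. By varying the class sizes, choices can be made informative on about $\log k$ different ranges of the gap, and pair comparisons must spread this fixed integral over all of them.

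*Proof.* Substituting $u=q(y)$ gives
$$
\int_{\mathbf R}\sqrt{J(y)}\,dy=\int_0^1\frac{du}{\sqrt{u(1-u)}}=\pi.\tag{12}
$$
Let $L=\lfloor\log_2k\rfloor$. Choose $x_{-1}<x_0<\cdots<x_{L-1}$ with $F(x_t)^{2^t}=1/2$. For $0\le t<L$, the maximum $M_{2^t}$ lies in $(x_{t-1},x_t)$ with probability $1/4$.

Let $s$ be the index of the shortest of these $L$ intervals, and put
$$
E_t=(x_{t-1}-x_s,\ x_t-x_{s-1}).
$$
Then $M'_{2^t}-M_{2^s}$ lies in $E_t$ with probability at least $1/16$. Since $x_{t+1}-x_t\ge x_s-x_{s-1}$, the intervals $E_t$ and $E_{t'}$ are disjoint when $t'\ge t+2$. So each point belongs to at most two of them.

The density of $M'_{2^t}-M_{2^s}$ is $-T'_{2^s,2^t}$, and $2^s+2^t\le k$. By (5) and $T(1-T)\le1/4$, this density is at most $\frac12(R^{(2)}_{F,k}J)^{1/2}$. Summing over $t$ and using (12),
$$
\frac L{16}\le\sum_{t=0}^{L-1}\int_{E_t}\frac12\sqrt{R^{(2)}_{F,k}\,J}\le\pi\sqrt{R^{(2)}_{F,k}}.
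$$

The reflected double-exponential density is log-concave, and $e^\varepsilon$ is standard exponential. We have
$$
\rho=1,\qquad h(x)=e^x,\qquad h(a_k)=\log k,\qquad J(d)=\frac{e^d}{(1+e^d)^2}\ge\frac{e^{-d}}4\quad(d\ge0).
$$
Hence $U_{F,k}=\sum_{l<k}1/l\le1+\log k$. Writing $y=e^{x+d}$ in (6),
$$
\Gamma_{F,k}\le4\log k\cdot\sup_{y>0}\,y\min\{1,ke^{-y}\}\le4\log k\,(1+\log k).
$$
Theorem 7 completes the proof. ∎

At the other end, a different design gives an exact answer.

**Theorem 14.** *If $f$ is log-concave, then*
$$
n_{ij}=\frac{c_{ij}^2}{p_ip_jJ_{ij}}\tag{13}
$$
*satisfies (3), and $n_{ij}\le1$ for every pair. Hence $R_{F,k}\le\binom k2$. Equality holds for the reflected exponential distribution, $F(x)=\min\{e^x,1\}$.*

*Proof.* Fix $v$, and let $u_i=p_i^{-1}\sum_jc_{ij}(v_i-v_j)$. Since $c$ is symmetric, $\sum_ip_iu_i=0$. Thus $Q=v^\top I(\theta)v=\sum_ip_iu_i^2$ has the two representations
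$$
Q=\sum_{i<j}p_ip_j(u_i-u_j)^2=\sum_{i<j}c_{ij}(v_i-v_j)(u_i-u_j).
$$
Applying Cauchy–Schwarz to the second and substituting the first gives
$$
Q^2\le Q\sum_{i<j}\frac{c_{ij}^2}{p_ip_j}(v_i-v_j)^2.
$$
So (13) satisfies (3). Lemma 4, applied to $(i,j)$ and to $(j,i)$, gives $n_{ij}\le1$.

For the reflected exponential distribution, $\int f^2F^{k-2}=1/k$. Hence $1/\gamma_{F,k}=k(k-1)$, and (4) gives $V(\mathbf 0)=\binom k2$. ∎

## 5. The Classical Models

For the usual noise distributions, Theorem 7 takes a simpler form.

**Corollary 15.** *There is a universal constant $C$ such that the following hold for every log-concave density $f$ and every $k\ge2$.*

1. *$R_{F,k}\le C\,(k+\gamma_{F,2}/\gamma_{F,k})$.*
2. *If **H** fails, and in particular if $f$ is symmetric, then $R_{F,k}\ge\max\{k-1,\ \gamma_{F,2}/\gamma_{F,k}\}$.*
3. *If $\theta\in[-b,b]^k$ and $g(2b)>0$, then*
$$
V(\theta)\le C\,\frac{g(0)}{g(2b)}\cdot\frac{\gamma_{F,2}}{\gamma_{F,k}}.
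$$

The proof is in Appendix C. For the two most widely used models, we can also identify the leading constant.

**Theorem 16.** *For the Luce model, $R_{F,k}=k-1$ for every $k\ge2$. For Gaussian noise, $k-1\le R_{F,k}\le(1+o(1))k$ as $k\to\infty$.*

The proof is in Appendix D. A choice reveals $k-1$ dependent pair outcomes, one between the winner and each loser. In these two models, that naive count is also the number of independent comparisons needed in the worst case: exactly for the first and asymptotically for the second.

## 6. Discussion of Results

Table 1 compares the value at equal strengths with the exchange rate. The asymmetric Laplace density is proportional to $e^x$ for $x<0$ and to $e^{-x/\alpha}$ for $x\ge0$, with $0<\alpha<1$ fixed. Entries not already derived are checked in Appendix E.

**Table 1.** The worth of one choice from $k$ items, in pair comparisons.

| Noise | Equal strengths, $\gamma_{F,2}/\gamma_{F,k}$ | Exchange rate, $R_{F,k}$ |
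|---|---|---|
| Reflected double-exponential | $\Theta(\log^2k)$ | $\Theta(\log^2k)$ |
| Asymmetric Laplace | $\Theta(1)$ | $\Theta(k^\alpha)$ |
| Double-exponential (Luce) | $2(1-1/k)$ | $k-1$ |
| Gaussian | $\sim\pi\log k$ | $\sim k$ |
| Laplace | $2+o(1)$ | $\Theta(k)$ |
| Uniform | $k^3/(8(k-1))$ | $\Theta(k^2)$ |
| Reflected exponential | $\binom k2$ | $\binom k2$ |

The Luce model and its mirror image have identical pair comparison probabilities. At equal strengths, a choice is worth more in the mirror image. In the worst case the order is reversed, and the mirror image has the smallest order of exchange rate that any model can have.

Corollary 15(3) shows that, for noise with full support, $\gamma_{F,k}$ controls the value on every fixed range of strengths. The larger rates appear when the range grows with $k$, but it need not grow quickly. In the Luce model, a favourite with lead $\log(k-1)$ wins half of the time. There $J_{1,k-1}=1/4$ and $J=(k-1)/k^2$, so the choice is already worth more than $k/4$ pair comparisons.

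The bound $\binom k2$ needs a shape assumption. Mix the uniform distributions on $[-1,0]$ and $[0,\delta^3]$ with weights $1-\delta$ and $\delta$. As $\delta\to0$, the ratio $\int f^2F^{k-2}/\int f^2$ tends to $1$. Then $V(\mathbf 0)\to k^3(k-1)/8$, which exceeds $\binom k2$ for $k\ge3$.

Our comparison is local. The replacement designs depend on the strengths, and they are required to match the choice in every direction. A cheaper design may suffice for one particular loss function.

## 7. Conclusion

Under log-concave noise, the cost of replacing a choice by pair comparisons is determined, up to universal constants, by contests between two classes of items. It ranges from order $\log^2k$ to exactly $\binom k2$, and the lower limit holds for every bounded density. For the Luce and Gaussian models it is linear in $k$, far above its value at equal strengths.

We have not optimized the constants. In particular, we do not know the best constant in Theorem 13, or whether the Gaussian exchange rate equals $k-1$ for every $k$.

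## Appendix A. Background Material

**Log-concavity.** If $f$ is a log-concave density, then $F$, $\bar F$ and $g$ are log-concave (Prékopa, 1973; Bagnoli and Bergstrom, 2005). Consequently, wherever they are defined, $r$ is nonincreasing, while $h$ and $d\mapsto g(d)/q(-d)$ are nondecreasing. The density $g$ is even, and so it is nonincreasing on $[0,\infty)$. For a log-concave function $\varphi$ and $x\ge0$, the ratio $\varphi(x+d)/\varphi(d)$ is nonincreasing in $d$ on $\{\varphi>0\}$.

**Chebyshev's association inequality.** Let $Z$ be a real random variable. If $\varphi\ge0$ is nonincreasing and $\psi\ge0$ is nondecreasing, then $\mathbf E[\varphi(Z)\psi(Z)]\le\mathbf E[\varphi(Z)]\,\mathbf E[\psi(Z)]$. In particular, reweighting a distribution by a nonincreasing function makes it stochastically smaller, and reweighting by a nondecreasing function makes it stochastically larger.

## Appendix B. Proof of Lemma 2

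Within the support, $r\le1\le h$ for $x\ge0$ and $h\le1\le r$ for $x\le0$. Hence $\min\{F,\bar F\}\le f\le1$. Since $g(0)=\mathbf E[f(\varepsilon)]$, part 1 follows.

For $d\ge0$, monotonicity of $g(d)/q(-d)$ gives $g(d)\ge2g(0)q(-d)\ge q(-d)/2$. This implies $J(d)\ge g(d)/2$. Since $q(-d)\ge\bar F(d)/2$, it also implies $g(d)\ge\bar F(d)/4$. Finally,
$$
g(d)\ge\int_{-\infty}^0f(x)F(x+d)\,r(x+d)\,dx\ge r(d)\int_{-\infty}^0fF\ge\frac{f(d)}8.
$$
This proves part 2.

For part 3, $h(a_k)\ge h(0)=1$. Moreover,
$$
\int f^2F^{k-2}=\int rfF^{k-1}\ge\frac{r(a_k)F(a_k)^k}{k}\ge\frac{h(a_k)}{4k^2}.
$$
Thus $1/\gamma_{F,k}\ge h(a_k)^2/32$, while $\gamma_{F,2}=1/(8g(0)^2)\ge1/8$. ∎

## Appendix C. Proof of Corollary 15

Let $F$ be normalized.

*Part 1.* Since $f\le1$, we have $\bar F(1/4)\ge1/4$. If $d\le1/4$, then $J(d)\ge1/32$ by Lemma 2, and the ratio in (6) is at most $32h(a_k)^2$. If $d>1/4$, the ratio is at most
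$$
8k\,h(x)^2\,\frac{\bar F(x+d)}{\bar F(d)}\le8k\,h(x)^2\,\frac{\bar F(x+1/4)}{\bar F(1/4)}\le16k\,h(x)^2e^{-h(x)/4}\le139k.
$$
The claim follows from Theorem 7, $U_{F,k}\le k-1$ and Lemma 2(3).

*Part 2.* The bound follows from Lemma 11 and (4). If $f$ is symmetric and $\rho<\infty$, then $h\le\rho$. Hence $\bar F(x)\ge e^{-\rho x}/2$ for $x\ge0$, so $\mathbf E[e^{\rho\varepsilon}]=\infty$ and **H** fails.

*Part 3.* Lemmas 9 and 10 use (6) only at $d=0$ and at the gaps $\theta_i-\theta_j$. We may therefore replace $\Gamma$ by the supremum over $d\le2b$, which is at most $2h(a_k)^2/g(2b)$ by Lemma 2. The second bound in (7) gives $s_i\le2^{1-i}/g(2b)$, so (8) holds with $1/g(2b)$ in place of $U$. Lemma 3 and parts 1 and 3 of Lemma 2 complete the proof. ∎

## Appendix D. Proof of Theorem 16

In both models $\rho=\infty$, so Lemma 11 gives $R_{F,k}\ge k-1$.

**Luce model.** At unit scale, $c_{ij}=p_ip_j$ and $J_{ij}=p_ip_j/(p_i+p_j)^2$. The design (13) has $n_{ij}=(p_i+p_j)^2\le p_i+p_j$. Its size is therefore at most $k-1$.

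**Gaussian noise.** Let $F$ be normalized, with variance $\sigma^2$. For $x,d\ge0$,
$$
\min\{1,k\bar F(x+d)\}\le\sqrt{k\bar F(d)}\le\sqrt k\,e^{-d^2/(4\sigma^2)}.
$$
By Lemma 2, $J(d)\ge g(d)/2$, which is a constant multiple of $e^{-d^2/(4\sigma^2)}$. Also $h(a_k)^2=O(\log k)$. Hence $\Gamma_{F,k}=O(\sqrt k\log k)$. Lemmas 3 and 8–10 now give, uniformly in $\theta$,
$$
\sqrt{V(\theta)}\le\sqrt{k-1}+\sum_{i\ge2}\sqrt{s_i}+\Big(\sum_{i<j}\frac{c^{\rm lo}_{ij}}{J_{ij}}\Big)^{1/2}+o(\sqrt k).\tag{14}
$$

Let $i<j$ and $d=\theta_i-\theta_j$. Under the density $f_if_j/g_{ij}$, the variable $z-\theta_i$ is Gaussian with mean $-d/2$ and variance $\sigma^2/2$. So $\int f_if_jF_i/g_{ij}\to0$ as $d\to\infty$. Also $g(d)/J(d)\le q(-d)/g(d)\to0$. Given $\eta>0$, choose $d_0$ such that both quantities are at most $\eta$ for $d>d_0$.

Consider first the pairs with gap above $d_0$. For $i\ge2$ and $z<\theta_i$, we have $W_{ij}\le F_i^{i-1}\le2^{2-i}F_i$. These pairs therefore contribute at most $2^{2-i}\eta k$ to $s_i$. By (7), they contribute at most $\eta\sum_is_i\le2\eta k$ to $\sum c^{\rm lo}_{ij}/J_{ij}$.

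For the remaining pairs, $g_{ij}\ge g(d_0)$ and $J_{ij}\ge g(d_0)/2$. By (7), they contribute at most $2^{1-i}/g(d_0)$ to $s_i$, and at most $4/g(d_0)$ to $\sum c^{\rm lo}_{ij}/J_{ij}$.

Substituting in (14) gives $\limsup_k\sqrt{R_{F,k}/k}\le1+5\sqrt\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix E. Derivations for Table 1

The equal-strength entries for double-exponential, Laplace and uniform noise follow from (4) and Table 1 of Vojnović and Yun (2017). The Laplace and uniform exchange rates then follow from Corollary 15.

**Gaussian distribution.** At unit variance, integration by parts gives $k(k-1)\int f^2F^{k-2}=\mathbf E[M_k]$. Since $\mathbf E[M_2]^2=1/\pi$ and $\mathbf E[M_k]^2\sim2\log k$, we obtain $\gamma_{F,2}/\gamma_{F,k}\sim\pi\log k$.

**Reflected double-exponential distribution.** By Lemma 2(3), $V(\mathbf 0)=\Omega(h(a_k)^2)=\Omega(\log^2k)$. By Theorem 13, $V(\mathbf 0)\le R_{F,k}=O(\log^2k)$.

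**Asymmetric Laplace distribution.** Here $\rho=1$ and $h\le1/\alpha$. Thus $\int f^2F^{k-2}\le1/(\alpha k(k-1))$, which with Lemma 2(3) gives $V(\mathbf 0)=\Theta(1)$.

The variable $e^\varepsilon$ has a Pareto tail of index $1/\alpha>1$. So **H** holds and $U_{F,k}=\Theta(k^\alpha)$. By Lemma 2(2), $J(d)=\Omega(g(d))=\Omega(e^{-d})$, and hence
$$
\Gamma_{F,k}=O\Big(\sup_{d\ge0}e^d\min\{1,ke^{-d/\alpha}\}\Big)=O(k^\alpha).
$$
Theorem 7 gives $R_{F,k}=\Theta(k^\alpha)$.
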